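\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A short proof of convergence for subsolutions\\
of convex optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the subsolutions produced by the algorithm of Bet
and Fischer converge almost surely to the value function at time zero, locally
uniformly on the support of the initial distribution. The setting is theirs:
finite horizon, continuous dynamics, continuous non-negative costs, compact
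action space, and Bellman operators preserving a class of convex functions that
contains the terminal cost. The proof is a backward induction over the cluster
points of the simulated states. It does not need the moment condition of the
original theorem.
\end{abstract}

\medskip
{\small\textbf{MSC2020 subject classifications:} (Primary) 90C39, 93E20,
(Secondary) 49L20, 90C15.}

\section{Introduction}

In this paper, we reprove the main theorem of Bet and Fischer
\cite[Section~5]{BF}. Their algorithm applies to finite-horizon control
problems whose Bellman operators preserve convexity. Each iteration samples an
initial state from a distribution $\nu$, simulates a trajectory under controls
that are greedy for the current subsolution, and raises the subsolution by
adding hyperplanes at the visited states. The theorem says that, with
probability one, the subsolutions at time zero converge to the value function,
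uniformly on compact subsets of $\supp(\nu)$. In \cite{BF} it is proved under
the continuity, compactness and convexity assumptions (A1)--(A5) recalled
below, together with a condition (A6) that bounds moments of order $p>1$ of the
states and the total costs. We obtain the same conclusion from (A1)--(A5)
alone.

The proof has two steps. Suppose that a state-action pair is a cluster point of
the pairs simulated at time $j$. Each return near that pair is followed by a
fresh sample of the noise, so every possible successor state is a cluster point
of the states simulated at time $j+1$ (Lemma~\ref{lem:cluster}). Consequently,
if the limit of the subsolutions equals the value function at all cluster
points of time $j+1$, then one application of Fatou's lemma gives equality at
all cluster points of time $j$ (Proposition~\ref{prop:pathwise}).

Both steps have precedents. The first is a continuous-state version of an
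observation of Barto, Bradtke and Singh \cite{BBS} on real-time dynamic
programming with finitely many states: the set of states visited infinitely
often is closed under the actions used infinitely often. The closest precedent
for the second is the backward induction over cluster points of Akian,
Chancelier and Tran \cite[Theorem~10]{ACT2}. They treat Lipschitz problems with
compact state sets and finitely supported noise, and their algorithm chooses
the noise value with the largest gap between an upper and a lower
approximation instead of sampling it. See also \cite{ACT1} for deterministic
dynamics with random trial points. Our contribution is to combine the two
ideas so that the induction works for sampled noise with a general law on an
unbounded state space.

The argument is simpler than that of \cite{BF} in three respects. First, it
never takes the expectation of a cost along a simulated trajectory. This
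removes the tightness argument, the truncation to an event of probability close
to one, and the two H\"older estimates for the truncation errors, and with them
Assumption (A6). Second, it compares the limit with the value function one time
step at a time. Neither the weak formulation of the control problem nor regular
conditional distributions are needed. Third, it reaches all points of
$\supp(\nu)$ at once, without passing through a $\nu$-almost everywhere
statement.

We briefly compare with other convergence proofs for schemes of this type,
which go back to stochastic dual dynamic programming \cite{PP}. Girardeau,
Lecl\`ere and Philpott \cite{GLP} prove almost sure convergence for convex
problems on a finite scenario tree. Fischer \cite{F} treats a globally
Lipschitz predecessor of the algorithm with a fixed initial state. Forcier and
Lecl\`ere \cite{FL} allow noise without finite support under a Lipschitz
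assumption on the cost-to-go functions.

More recently, Lecl\`ere \cite{L} has given a concise analysis based on an
identity of Efroni et al.\ \cite{EMGM}. It writes the gap as an expected sum of
Bellman residuals and converts the residuals, by a volume or covering estimate,
into increments of a bounded potential. Its standing assumptions include
compact state sets and uniformly Lipschitz cuts, and noise with unbounded
support adds a tail term. The estimates of \cite{FL,L} yield complexity bounds,
which our argument does not. For convergence itself, we need no gap identity,
potential or tail estimate, and the expected costs under $\nu$ may be infinite
(Remark~\ref{rem:moments}).

Sections \ref{sec:problem} and \ref{sec:algorithm} describe the problem and the
algorithm. They also reprove the standard preliminaries, so that no result of
\cite{BF} is used. Section~\ref{sec:pathwise} contains the backward induction,
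which already covers deterministic systems. Section~\ref{sec:stochastic}
contains the probabilistic step and the main theorem.

\section{The optimization problem}\label{sec:problem}

Let $N\in\mathbb N$ be the time horizon, $\mathcal X\doteq\mathbb R^d$ the
state space, $\mathcal Y\doteq\mathbb R^{d_1}$ the disturbance space, and
$\Gamma\subset\mathbb R^{d_2}$ a non-empty set of actions. We are given a Borel
probability measure $\mu$ on $\mathcal Y$, a terminal cost
$F\colon\mathcal X\to\mathbb R$ and, for $0\le j<N$, system functions
$\Psi_j\colon\mathcal X\times\Gamma\times\mathcal Y\to\mathcal X$ and running
costs $f_j\colon\mathcal X\times\Gamma\to\mathbb R$. Time is written as a
subscript throughout.

A Markov policy $u$ is a family of Borel maps $u_j\colon\mathcal X\to\Gamma$.
Its cost from state $x$ at time $j$ is
\[
  J^u_j(x)\doteq\Mean\Big[\sum_{i=j}^{N-1}f_i(X_i,u_i(X_i))+F(X_N)\Big],
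\]
where $X_j=x$, $X_{i+1}=\Psi_i(X_i,u_i(X_i),\xi_{i+1})$, and the $\xi_i$ are
independent with law $\mu$. The \emph{value function} is
$V_j\doteq\inf_uJ^u_j$. For a Borel function $g$ on $\mathcal X$ that is
bounded from below, set
\begin{align*}
  Q_j(g)(x,\gamma)&\doteq f_j(x,\gamma)
     +\int_{\mathcal Y}g(\Psi_j(x,\gamma,y))\,\mu(\mathrm dy),\\
  \mathcal L_j(g)(x)&\doteq\inf_{\gamma\in\Gamma}Q_j(g)(x,\gamma).
\end{align*}
Both $Q_j$ and the \emph{Bellman operator} $\mathcal L_j$ are monotone in $g$.

Let $\mathfrak C$ be a set of convex functions $\mathcal X\to[0,\infty)$ that
contains zero, is closed under pairwise maxima, and contains $\max\{0,h\}$
whenever $h$ is a supporting affine function of one of its elements. The
standing assumptions of \cite{BF} are:
\begin{itemize}
\item[(A1)] every $\Psi_j$ is continuous;
\item[(A2)] every $f_j$, as well as $F$, is continuous and non-negative;
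\item[(A3)] $\Gamma$ is compact;
\item[(A4)] $F\in\mathfrak C$;
\item[(A5)] every $\mathcal L_j$ maps $\mathfrak C$ into $\mathfrak C$.
\end{itemize}
Recall that a finite convex function on $\mathbb R^d$ is continuous. If $g$ is
continuous and bounded from below, then $Q_j(g)$ is lower semicontinuous by
Fatou's lemma, so the infimum defining $\mathcal L_j(g)$ is attained. The
following fact is classical.

\begin{lemma}[Dynamic programming]\label{lem:dp}
Assume \textup{(A1)--(A5)}. Then $V_N=F$ and $V_j=\mathcal L_j(V_{j+1})$ for
$j<N$. Every $V_j$ lies in $\mathfrak C$ and is therefore finite.
\end{lemma}

\begin{proof}
Define $U_N\doteq F$ and $U_j\doteq\mathcal L_j(U_{j+1})$. These functions lie
in $\mathfrak C$. By Tonelli's theorem, $J^u_j(x)=Q_j(J^u_{j+1})(x,u_j(x))$.
Backward induction gives $J^u_j\ge U_j$, with equality if $u_i(x)$ minimizes
$Q_i(U_{i+1})(x,\cdot)$ for all $i$ and $x$. Such a policy exists, because a
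lower semicontinuous function on $\mathcal X\times\Gamma$, with $\Gamma$
compact, has a Borel selection of minimizers in the second variable
\cite[Proposition~7.33]{BS}. Hence $V_j=U_j$.
\end{proof}

A \emph{subsolution} is a family $(g_j)_{0\le j\le N}$ of lower semicontinuous
functions, bounded from below, with $g_N\le F$ and
$g_j\le\mathcal L_j(g_{j+1})$ for $j<N$. By Lemma~\ref{lem:dp} and
monotonicity, it satisfies $g_j\le V_j$ for all $j$.

\section{The algorithm}\label{sec:algorithm}

Let $\nu$ be a Borel probability measure on $\mathcal X$. On a probability
space $(\Omega,\mathcal F,\Prb)$, let $\zeta^n$ and $\xi^n_j$, for $n\ge0$ and
$1\le j\le N$, be independent random variables, where $\zeta^n$ has law $\nu$
and $\xi^n_j$ has law $\mu$. The algorithm of \cite{BF} starts from a
subsolution $w^0$ with every $w^0_j$ convex, for instance $w^0\equiv0$.

\begin{algo}[from $w^n$ to $w^{n+1}$]\leavevmode
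\begin{enumerate}
\item \emph{Trajectory simulation.} Put $X^n_0\doteq\zeta^n$. For
$j=0,\dots,N-1$, choose a minimizer $\gamma^n_j\in\Gamma$ of
$Q_j(w^n_{j+1})(X^n_j,\cdot)$ and put
\[
  X^n_{j+1}\doteq\Psi_j(X^n_j,\gamma^n_j,\xi^n_{j+1}).
\]
\item \emph{Subsolution updating.} For $j=N,\dots,0$, let
$\Lambda^n_j\doteq F$ if $j=N$, and
$\Lambda^n_j\doteq\mathcal L_j(w^{n+1}_{j+1})$ otherwise. Choose an affine
function $h^n_j\le\Lambda^n_j$ with $h^n_j(X^n_j)=\Lambda^n_j(X^n_j)$, which
amounts to choosing a subgradient, and put
\[
  w^{n+1}_j\doteq\max\{w^n_j,h^n_j\}.
\]
\end{enumerate}
\end{algo}

As in \cite{BF}, the choices are measurable and do not anticipate the noise.
Precisely, $\gamma^n_j$, and hence also $X^n_j$, is measurable with respect to
\[
  \mathcal F^n_j\doteq\sigma\big(\zeta^0,\dots,\zeta^n;\;
  \xi^k_i \text{ for } k<n,\ 1\le i\le N;\;\xi^n_1,\dots,\xi^n_j\big).
\]

\begin{rem}[Existence of subgradients]
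If all $w^0_j$ lie in $\mathfrak C$, then by induction so do all $\Lambda^n_j$
and $w^n_j$, and the required subgradients exist. For any other convex starting
subsolution, the results below hold whenever the algorithm is defined.
\end{rem}

The next proposition records what we need about the functions $w^n_j$.

\begin{proposition}\label{prop:basic}
Assume \textup{(A1)--(A5)} and fix $\omega\in\Omega$. For each $j$, the
functions $w^n_j$ increase, uniformly on compact sets, to a continuous function
$w_j\le V_j$. For all $n$ we have $w_N(X^n_N)=F(X^n_N)$ and
\begin{equation}\label{eq:greedy}
  w_j(X^n_j)\ge Q_j(w^n_{j+1})(X^n_j,\gamma^n_j),\qquad j<N.
\end{equation}
\end{proposition}

\begin{proof}
We have $w^0\le V$. If $w^n\le V$, then $w^{n+1}\le V$ by backward induction on
$j$, since $h^n_N\le F$ and
$h^n_j\le\mathcal L_j(w^{n+1}_{j+1})\le\mathcal L_j(V_{j+1})=V_j$. Thus the
convex functions $w^n_j$ increase to a finite convex function $w_j\le V_j$. All
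these functions are continuous, so Dini's theorem gives uniform convergence on
compact sets. Finally, $w_j(X^n_j)\ge h^n_j(X^n_j)=\Lambda^n_j(X^n_j)$. For
$j=N$ the last term is $F(X^n_N)$. For $j<N$ it is at least
$\mathcal L_j(w^n_{j+1})(X^n_j)$, which equals the right-hand side of
\eqref{eq:greedy} by the choice of $\gamma^n_j$.
\end{proof}

\section{Convergence for a fixed realization}\label{sec:pathwise}

In this section $\omega\in\Omega$ is fixed. A \emph{cluster point} of a
sequence is the limit of a convergent subsequence. Let $S_j\subseteq\mathcal X$
be the set of cluster points of $(X^n_j)_{n\ge0}$, and consider the following
condition.
\begin{itemize}
\item[(C)] For every $j<N$, every cluster point $(x,\gamma)$ of
$(X^n_j,\gamma^n_j)_{n\ge0}$ and every $y\in\supp(\mu)$, we have
$\Psi_j(x,\gamma,y)\in S_{j+1}$.
\end{itemize}

\begin{proposition}\label{prop:pathwise}
Assume \textup{(A1)--(A5)} and \textup{(C)}. Then $w_j=V_j$ on $S_j$ for all
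$j\in\{0,\dots,N\}$.
\end{proposition}

\begin{proof}
The continuous functions $w_N$ and $V_N=F$ agree at every $X^n_N$, hence on
$S_N$. Let $j<N$, suppose that $w_{j+1}=V_{j+1}$ on $S_{j+1}$, and let
$x\in S_j$. Since $\Gamma$ is compact, $(X^n_j,\gamma^n_j)\to(x,\gamma)$ along
a subsequence, for some $\gamma\in\Gamma$. By (A1) and uniform convergence on
compact sets, along this subsequence
\[
  w^n_{j+1}\big(\Psi_j(X^n_j,\gamma^n_j,y)\big)\longrightarrow
  w_{j+1}\big(\Psi_j(x,\gamma,y)\big)\qquad\text{for every }y\in\mathcal Y.
\]
These functions of $y$ are bounded from below by the constant
$\inf w^0_{j+1}$. Fatou's lemma and the continuity of $w_j$ and $f_j$ therefore
allow us to pass to the limit in \eqref{eq:greedy}. This gives the first
inequality in
\begin{equation}\label{eq:chain}
  w_j(x)\;\ge\;Q_j(w_{j+1})(x,\gamma)\;=\;Q_j(V_{j+1})(x,\gamma)\;\ge\;V_j(x).
\end{equation}
The equality holds by the induction hypothesis, because (C) places
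$\Psi_j(x,\gamma,y)$ in $S_{j+1}$ for $\mu$-almost every $y$. The last
inequality follows from Lemma~\ref{lem:dp}. Since $w_j\le V_j$, we conclude
that $w_j(x)=V_j(x)$.
\end{proof}

\begin{rem}[Optimal controls and deterministic systems]
Equality holds throughout \eqref{eq:chain}. So, under (C), the action $\gamma$
is optimal in state $x$ at time $j$ for every cluster point $(x,\gamma)$ of
$(X^n_j,\gamma^n_j)_n$. If the $\Psi_j$ do not depend on $y$, then (C) is
immediate from (A1). Taking $\nu=\delta_{x_0}$, we recover the results of
\cite[Section~4]{BF}: $w_0(x_0)=V_0(x_0)$, every subsequential limit of the
simulated trajectories and controls is optimal, and $w=V$ along it.
\end{rem}

\section{Convergence for stochastic systems}\label{sec:stochastic}

It remains to show that, almost surely, (C) holds and
$\supp(\nu)\subseteq S_0$. One lemma gives both. It could be deduced from
L\'evy's conditional Borel--Cantelli lemma, but the first Borel--Cantelli lemma
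is enough.

\begin{lemma}\label{lem:cluster}
Let $(Z_n)_{n\ge0}$ and $(\eta_n)_{n\ge0}$ be sequences of random vectors in
two Euclidean spaces. Suppose that each $\eta_n$ has law $\lambda$ and is
independent of $(Z_0,\dots,Z_n,\eta_0,\dots,\eta_{n-1})$. Then, almost surely,
for every cluster point $z$ of $(Z_n)$ and every $y\in\supp(\lambda)$, the pair
$(z,y)$ is a cluster point of $(Z_n,\eta_n)$.
\end{lemma}

\begin{proof}
Fix $m\ge0$ and open balls $A$, $B$ with $\lambda(B)>0$. Let $\tau$ be the
first $n\ge m$ with $(Z_n,\eta_n)\in A\times B$, or $\infty$ if there is none.
For $n\ge m$, the event $D_n\doteq\{Z_n\in A,\ \tau\ge n\}$ is independent of
$\eta_n$, and $D_n\cap\{\eta_n\in B\}=\{\tau=n\}$. Hence
\[
  \lambda(B)\sum_{n\ge m}\Prb(D_n)=\sum_{n\ge m}\Prb(\tau=n)\le1,
\]
and almost surely only finitely many $D_n$ occur. Thus, outside a null set, if
$Z_n\in A$ infinitely often, then $\tau<\infty$.

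Discard these null sets for all $m$ and all such balls with rational centers
and radii. Let $z$ and $y$ be as in the statement. For any rational balls
$A\ni z$ and $B\ni y$, we have $Z_n\in A$ infinitely often and $\lambda(B)>0$.
Since $m$ is arbitrary, $(Z_n,\eta_n)\in A\times B$ infinitely often.
\end{proof}

The main theorem of \cite{BF}, without its moment condition, now follows.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A5)}, let $\nu$ be any initial distribution, and let
$(w^n)$ be generated by the algorithm of Section~\ref{sec:algorithm}. Then,
$\Prb$-almost surely, $w^n_0(x)\to V_0(x)$ for all $x\in\supp(\nu)$, and the
convergence is uniform on compact subsets of $\supp(\nu)$.
\end{theorem}

\begin{proof}
For each $j<N$, apply Lemma~\ref{lem:cluster} with $Z_n=(X^n_j,\gamma^n_j)$ and
$\eta_n=\xi^n_{j+1}$. Its hypothesis holds because $\xi^n_{j+1}$ is independent
of $\mathcal F^n_j$. Since $X^n_{j+1}=\Psi_j(Z_n,\eta_n)$ and $\Psi_j$ is
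continuous, (C) holds almost surely. The same lemma with $Z_n=0$ and
$\eta_n=\zeta^n=X^n_0$ gives $\supp(\nu)\subseteq S_0$ almost surely. By
Proposition~\ref{prop:pathwise}, almost surely $w_0=V_0$ on $\supp(\nu)$. By
Proposition~\ref{prop:basic}, $w^n_0\to w_0$ uniformly on compact sets.
\end{proof}

\begin{rem}[Infinite expected costs]\label{rem:moments}
Let $d=d_1=d_2=1$, $\Gamma=[-1,1]$, $\Psi_j(x,\gamma,y)=x+\gamma+y$, $f_j=0$,
$F(x)=x^2$, and let $\mu$ be uniform on $\{-1,1\}$. Then (A1)--(A5) hold with
$\mathfrak C$ the set of all finite non-negative convex functions, since
partial minimization over a convex set preserves convexity. If $\nu$ is the
Cauchy distribution, then the moment condition of \cite{BF} fails. In fact
$\int V_0\,\mathrm d\nu=\infty$, because $V_0(x)\ge(|x|-2N)^2$ for $|x|\ge2N$.
Theorem~\ref{thm:main} still gives almost sure convergence of $w^n_0$ to $V_0$,
locally uniformly on $\mathbb R$.
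\end{rem}

\begin{rem}[Choice of controls]
The convention that controls do not anticipate the noise cannot be dropped. In
the same model take $N=1$, $\nu=\delta_0$ and $w^0\equiv0$. As long as
$w^n\equiv0$, every action is a minimizer. The anticipating choice
$\gamma^n_0=-\xi^n_1$ gives $X^n_1=0$ and $w^{n+1}\equiv0$ for all $n$, whereas
$V_0(0)=1$.
\end{rem}

\end{document}
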